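# Near-Minimax Effect Decomposition without a First-Stage Model for Experiments with Endogenous Mediator

Claude

*Autonomous unpublished manuscript*

With a binary treatment, an endogenous binary mediator and a binary instrument, Kim and Lee (2025) identify the direct and indirect effects under monotonicity and an equal-effect condition given covariates $X$. This paper finds how accurately these effects can be estimated when the outcome is bounded and the assignment probabilities are known. The mediator effect $\tau(X)$ may lie in any given convex class that contains the constants, and neither the first stages nor the distribution of $X$ is modeled. Suppose that, at each $X$, the treatment moves the mediator at most $\lambda$ times as much as the instrument does, where $1\le\lambda\le\sqrt N$. Then the minimax error for the indirect effect is, up to logarithmic factors, an explicit function of $N/\lambda^{2}$ and the fat-shattering dimension of the class. It is attained without estimating a first stage and without knowing $\lambda$. For $k$ strata and $N\ge k\log^{5}(ek)$, the exact order is $\min\{1,\lambda\sqrt{k/(N\log^{3}(ek))}\}$. Conditioning on the instrument score cannot avoid these limits, and it can reverse the sign of the indirect effect.

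**Running Head**: minimax effect decomposition.

## 1. Introduction

Consider a binary treatment $D$, an outcome $Y$, and a binary mediator $M$ that may share unobserved causes with $Y$. Randomizing $D$ reveals its total effect, but not the part that goes through $M$. A common remedy is an instrumental variable (IV) $Z$ for $M$; see Imai et al. (2013), Frölich and Huber (2017) and Rudolph et al. (2024), among others.

For binary $Z$, Kim and Lee (2025) assume that, given covariates $X$, the subjects whose $M$ responds to $D$ and those whose $M$ responds to $Z$ have the same mean effect $\tau(X)$ of $M$. Their indirect effect is then
$$
\theta=E\{\tau(X)a(X)\},\qquad \tau(X)=w(X)/b(X). \tag{1.1}
$$
Here $a(X)$ is the effect of $D$ on $M$, and $b(X)$ and $w(X)$ are the effects of $Z$ on $M$ and $Y$ in the control group.

Kim and Lee aim at a simple, nearly nonparametric estimator free of small denominators, and they point out the obstacle. Each function of $X$ allowed into $\tau(X)$ needs its own IV, all generated by the single $Z$, and these IV's can be weak. For a randomized $D$, they propose replacing $X$ with the instrument score $P(Z=1|X)$. This leaves a basic question open: *how much effect heterogeneity can one binary IV support, whatever the estimator?*

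We answer it for bounded $Y$ and known assignment probabilities. Let $\tau$ lie in a convex class $\mathcal F$ of functions into $[-1,1]$ that contains the constants. Leave $a$, $b$ and the distribution of $X$ unrestricted, except for monotonicity and $a\le\lambda b$ with $1\le\lambda\le\sqrt N$. With $k(\gamma)$ the fat-shattering dimension of $\mathcal F$, our main result is that, up to factors of order $\log^2N$,
$$
\text{minimax error for }\theta\ \asymp\ \sup_{0<\gamma\le1}\ \gamma\,\min\Big\{1,\ \lambda\sqrt{k(\gamma)/N}\Big\}. \tag{1.2}
$$
This holds for each such $\mathcal F$, with constants that do not depend on $\mathcal F$. For fixed $\lambda$, uniformly consistent estimation is possible if and only if every $k(\gamma)$ is finite. The total effect, in contrast, is always $\sqrt N$-estimable in this design. For $k$ strata with $N\ge k\log^5(ek)$ we also find the exact logarithmic factor.

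The upper bound comes from a simple estimator. The ideal weight for a unit is $a(X)/b(X)$, which may be too irregular to estimate. We instead go through the sample once and give each unit the weight $0$ or $\lambda$, whichever offsets the imbalance left by the earlier units. If $a\le\lambda b$, then $0$ is never too large and $\lambda$ is never too small, and this turns out to be all one needs to know about the first stages.

As for the literature, reweighted Wald ratios like (1.1) appear in Angrist and Fernández-Val (2013), Aronow and Carnegie (2013), and Wang and Tchetgen Tchetgen (2018). Debiased estimators (Chernozhukov et al. 2018; Bennett et al. 2023) allow a nonparametric $\tau$, but then need a convergence rate or a function class for the weight as well. Smucler et al. (2025) showed that such functionals have no uniformly consistent estimator when IV strength is unrestricted.

Closest to our upper bound are the balancing estimators of Kallus (2020) and Hirshberg and Wager (2021), which need no model for the weight when the regressors are exogenous. Their weights depend on each unit's own regressors. With an endogenous $M$, that dependence creates the bias familiar from many IV's (Angrist et al. 1999), which our sequential weights avoid.

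As for lower bounds with exogenous regressors, Robins and Ritov (1997) and Zeng et al. (2024) found a curse of dimensionality caused by an unknown propensity score. Ours is present although all assignment probabilities are known. Gu et al. (2026) and Hu and Simchi-Levi (2026) take the worst case over classes of a given complexity, whereas (1.2) holds class by class. To our knowledge, the minimax risk for (1.1) was not known even for many strata.

We borrow three tools. Choosing an action that is safe against every admissible distribution is the idea of Blackwell (1956) and of defensive forecasting (Vovk et al. 2005). Lemma 1 is the minimax forecaster of Cesa-Bianchi et al. (1997); see also Cesa-Bianchi and Shamir (2011). Moment matching and polynomial approximation come from Lepski et al. (1999) and Cai and Low (2011), and our use of Chebyshev polynomials follows Wu and Yang (2019).

Section 2 gives the assumptions and shows why the instrument score is not enough. Section 3 introduces the estimators, Section 4 presents the minimax rates, and Section 5 concludes. Observations $i=1,\dots,N$ are independent and identically distributed. The theorems are proved in the appendix.

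## 2. Causal Reduced Forms (CRF's) and the Instrument Score

This section lists our assumptions, reduces the problem to three conditional means, and examines conditioning on the instrument score.

### 2.1 Five Main Assumptions

Let $M^{dz}$ and $Y^{dm}$ be the potential mediators and outcomes, so that $M=M^{DZ}$ and $Y=Y^{DM}$. Let $X$ take values in a Borel subset of a Euclidean space. We assume:

- **C(a)** 'Exogeneity': given $X$, $(D,Z)$ is independent of the vector of all $M^{dz}$ and $Y^{dm}$.
- **C(b)** 'Monotonicity': $M^{dz}$ is nondecreasing in $d$ and in $z$.
- **C(c)** 'Known design, bounded outcome': $e_{dz}(X)\equiv P(D=d,Z=z|X)$ is known and at least $1/\kappa$, and $0\le Y^{dm}\le1$.
- **C(d)** 'Equal $M$-effects': for a function $\tau$, we have $E\{(Y^{01}-Y^{00})U|X\}=\tau(X)E(U|X)$ for each $U$ among $M^{01}-M^{00}$, $M^{10}-M^{00}$ and $M^{11}-M^{01}$.
- **C(e)** 'Effect class': $\tau\in\mathcal F$, a known convex class of functions into $[-1,1]$ that contains all constants in $[-1,1]$.

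C(a) and C(b) are those of Kim and Lee (2025). C(d) merges their two equal-effect conditions, in a form that allows a complier group to be empty. C(c) covers experiments that randomize a treatment and an encouragement; Remark 2 considers estimated probabilities. C(e) includes their linear specification of $\tau$. For measurability, every member of $\mathcal F$ is taken to be a pointwise limit of a sequence from a fixed countable subclass.

### 2.2 CRF's for Three Transformed Variables

Let $\zeta\equiv P(Z=1|X)$ and $I_{dz}\equiv1[D=d,Z=z]/e_{dz}(X)$. Define
$$
A\equiv\{(1-\zeta)(I_{10}-I_{00})+\zeta(I_{11}-I_{01})\}M,\qquad B\equiv(I_{01}-I_{00})M,\qquad W\equiv(I_{01}-I_{00})Y. \tag{2.1}
$$
Each is bounded by $\kappa$ in absolute value. By C(a) and C(d),
$$
\begin{aligned}
E(A|X)&=a(X)\equiv E(M^{1Z}-M^{0Z}|X),\\
E(B|X)&=b(X)\equiv E(M^{01}-M^{00}|X),\\
E(W|X)&=E\{(Y^{01}-Y^{00})(M^{01}-M^{00})|X\}=\tau(X)b(X),
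\end{aligned} \tag{2.2}
$$
and $0\le a,b\le1$ by C(b). The indirect effect of Kim and Lee is
$$
\theta\equiv E\{(Y^{01}-Y^{00})(M^{1Z}-M^{0Z})\}=E\{\tau(X)a(X)\}.
$$

Replacing $M$ with $Y$ in $A$ and averaging estimates the total effect with mean absolute error at most $\kappa/\sqrt N$. The direct effect is the total effect minus $\theta$. Hence the minimax errors for the direct and indirect effects differ by at most $\kappa/\sqrt N$, and we discuss only $\theta$.

We measure IV strength relative to the treatment, with
$$
v(\lambda)\equiv E[\max\{a(X)-\lambda b(X),\,0\}],\qquad\lambda\ge1. \tag{2.3}
$$
The usual condition $b\ge1/\lambda$ implies $v(\lambda)=0$. But $v(\lambda)=0$ also allows $b$ to be arbitrarily small wherever $a$ is small, and $v(\lambda)>0$ allows the IV to be irrelevant where the treatment matters.

### 2.3 The Instrument Score Is Not Enough

For a randomized $D$, Kim and Lee (2025, Section 3.2) show that C(a) still holds when $X$ is replaced with $\zeta$, and they then apply their CRF's given $\zeta$. However, C(d) need not survive this replacement.

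Let $X=(X_1,X_2)$, with $X_1=0,1$ equally likely. Let $Z$ follow a probit model in a bounded $X_2$ that is independent of $X_1$ and the potential variables jointly. Given $X_1$, let $(M^{00},M^{01},M^{10},M^{11})$ be $(1,1,1,1)$, $(0,1,0,1)$ and $(0,0,1,1)$ with probabilities $1/4$, $b$ and $a$, and be $(0,0,0,0)$ otherwise. Set $Y^{01}-Y^{00}=\tau$, where
$$
(a,b,\tau)=(0.1,\ 0.3,\ 1)\ \text{ if }X_1=0,\qquad (a,b,\tau)=(0.3,\ 0.1,\ -1)\ \text{ if }X_1=1.
$$
All assumptions hold, and $\theta=-0.1$. Given $\zeta$, the Wald ratio is $E(\tau b)/E(b)=0.5$, and the effect of $D$ on $M$ is $E(a)=0.2$. So the score-based indirect effect is $+0.1$: *the sign is wrong, although the IV is strong and the score is correctly specified.*

## 3. Effect Estimators

This section presents a sequentially weighted estimator with finite-sample guarantees, and then a modification that is asymptotically normal. We write $a_i$, $b_i$ and $\tau_i$ for the values at $X_i$.

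### 3.1 Estimator with Sequential Weights

Choose a set $\mathcal G\subset[-1,1]^N$ that may depend on $X_1,\dots,X_N$. The leading choice is $\{(f(X_1),\dots,f(X_N)):f\in\mathcal F\}$. With $\sigma_1,\dots,\sigma_N$ independent fair signs, define a seminorm and the Rademacher complexity:
$$
\|u\|\equiv\sup_{g\in\mathcal G}\Big|\frac1N\sum_ig_iu_i\Big|,\qquad \operatorname{Rad}(\mathcal G)\equiv E_\sigma\|\sigma\|.
$$
For numbers $\varepsilon_1,\dots,\varepsilon_N$ in $[-H,H]$, define
$$
\Phi_i(t)\equiv E_\sigma\|(\varepsilon_1,\dots,\varepsilon_{i-1},\,t,\,H\sigma_{i+1},\dots,H\sigma_N)\|,\qquad q_i\equiv\frac{N\{\Phi_i(H)-\Phi_i(-H)\}}{2H}. \tag{3.1}
$$
The slope $q_i$ depends only on $\mathcal G$ and $\varepsilon_1,\dots,\varepsilon_{i-1}$. Its sign tells whether a positive $\varepsilon_i$ would worsen the final imbalance $\|\varepsilon\|$.

**LEMMA 1.** *We have $|q_i|\le1$ and $\|\varepsilon\|\le H\operatorname{Rad}(\mathcal G)+N^{-1}\sum_iq_i\varepsilon_i$.*

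**Proof**: $\Phi_i$ is convex and $(1/N)$-Lipschitz. Hence $|q_i|\le1$, and
$$
\Phi_i(\varepsilon_i)\le\tfrac12\{\Phi_i(H)+\Phi_i(-H)\}+q_i\varepsilon_i/N.
$$
The first term on the right is $\Phi_{i-1}(\varepsilon_{i-1})$ for $i\ge2$, and $H\operatorname{Rad}(\mathcal G)$ for $i=1$. Sum over $i$ and use $\Phi_N(\varepsilon_N)=\|\varepsilon\|$. ∎

Fix $\lambda\ge1$ and set $H=2\kappa\lambda$. Compute $r_i$ and $\varepsilon_i$ for $i=1,\dots,N$ in turn, and then the estimator $\hat\theta$:
$$
r_i\equiv\lambda\cdot1[q_i>0],\qquad\varepsilon_i\equiv A_i-r_iB_i,\qquad\hat\theta\equiv\frac1N\sum_ir_iW_i. \tag{3.2}
$$
The weight $r_i$ uses neither $(D_i,Z_i,M_i)$ nor any outcome.

**THEOREM 1.** *Assume C(a) to C(e). Let $\mathcal G$ contain $(1,\dots,1)$, and let $h\in[0,1]$ be a constant such that every $f\in\mathcal F$ has a $g\in\mathcal G$ with $\max_i|f(X_i)-g_i|\le h$. Then, for any first stages $a$ and $b$:*

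*(i) We have $E\|\varepsilon\|\le2\kappa\lambda E\operatorname{Rad}(\mathcal G)+v(\lambda)$, and*
$$
E|\hat\theta-\theta|\le4\kappa\lambda E\operatorname{Rad}(\mathcal G)+2h+2v(\lambda)+6\kappa\lambda/\sqrt N. \tag{3.3}
$$

*(ii) For every $\delta\in(0,1)$, the following interval contains $\theta$ with probability at least $1-\delta$:*
$$
\hat\theta\ \pm\ \Big\{2\|\varepsilon\|+2h+6\kappa\lambda\sqrt{2\log(6/\delta)/N}\Big\}. \tag{3.4}
$$

Since $\|\varepsilon\|$ is observed, a poor choice of $\lambda$ lengthens (3.4) but does not invalidate it.

**Remark 1.** For linear specifications there is a simpler rule. Let $\tau(x)=\beta'\phi(x)$, where $\phi(x)$ has any dimension and Euclidean length $|\phi(x)|\le1$. Keep the running sum $S_i\equiv\sum_{j\le i}\phi(X_j)\varepsilon_j$, and use
$$
r_i=\lambda\cdot1[\phi(X_i)'S_{i-1}>0].
$$
If $v(\lambda)=0$, then $E\{\phi(X_i)'S_{i-1}\varepsilon_i\}\le0$, so $E|S_N|^2\le N(2\kappa\lambda)^2$. Identity (A.1) in the appendix with $g_i=\tau_i$ gives $E|\hat\theta-\theta|\le(2|\beta|+4)\kappa\lambda/\sqrt N$. No matrix is inverted, $|\beta|$ need not be known, and the number of regressors does not appear in the bound.

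**Remark 2.** Suppose (2.1) uses probabilities $\hat e_{dz}\ge1/\kappa$ estimated from a separate sample, and let $\Delta(X)\equiv\sum_{d,z}|\hat e_{dz}(X)-e_{dz}(X)|$. The three means in (2.2) then change by at most a multiple of $\Delta(X)$ that depends only on $\kappa$. The same proof gives (3.3) with an added term of order $\lambda E\Delta(X)$. So a parametric instrument score with $E\Delta(X)=O(N^{-1/2})$ leaves the order of (3.3) unchanged.

### 3.2 Asymptotically Normal Estimator

Weights that jump between $0$ and $\lambda$ inflate the variance. To avoid this, we use a pilot weight and override it only when $|q_i|$ is large. Set aside a separate pilot sample of size $N_0$, with $N_0\to\infty$ and $N_0/N\to0$, and obtain three things from it.

First, estimate $E(V|D=d,Z=z,X)$ for $V=M,Y$ with any $L_2$-consistent estimator $\hat\mu^V_{dz}(X)\in[0,1]$. Nearest neighbors achieve this under every distribution (Stone 1977). In (2.1), replace each $I_{dz}V$ with $\hat\mu^V_{dz}+I_{dz}(V-\hat\mu^V_{dz})$. The resulting $A^*,B^*,W^*$ still satisfy (2.2) and are bounded by $2\kappa$. Write $A^o,B^o,W^o$ for the versions that use the true regressions.

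Second, let $\hat r(X)$ be the implied estimate of $r^o(X)\equiv a(X)/b(X)$, truncated to $[0,\lambda]$ and set to zero if its denominator is not positive.

Third, let $\phi_1,\phi_2,\dots$ list the indicators of the rectangles with rational corners. Let $\mathcal C$ consist of those $f\in\mathcal F$ for which the pilot average of $\phi_j(X)\{W-f(X)B\}$ is at most $N_0^{-1/4}$ in absolute value for all $j\le N_0$. If there is no such $f$, set $\mathcal C=\mathcal F$. Pick any $\hat\tau\in\mathcal C$.

In the main sample, let $\mathcal G$ consist of the vectors with entries $\{f(X_i)-\hat\tau(X_i)\}/2$ for $f\in\mathcal C$. Use (3.1) with $H=2\kappa(\lambda+2)$ and $\varepsilon_i\equiv A_i^*-r_iB_i^*$, where
$$
r_i\equiv\begin{cases}\lambda+1&\text{if }q_i>N^{-1/2},\\-1&\text{if }q_i<-N^{-1/2},\\\hat r(X_i)&\text{otherwise;}\end{cases}\qquad\tilde\theta\equiv\frac1N\sum_i\{\hat\tau_iA_i^*+r_i(W_i^*-\hat\tau_iB_i^*)\}. \tag{3.5}
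$$

**THEOREM 2.** *Fix a distribution that satisfies C(a) to C(e), with $b(X)>0$ and $a(X)\le\lambda b(X)$ almost surely. If $\mathcal F$ is a Donsker class for the distribution of $X$, then*
$$
\sqrt N(\tilde\theta-\theta)=\frac1{\sqrt N}\sum_i\psi_i+o_p(1)\ \to^d\ N(0,E\psi^2),\qquad\psi\equiv\tau A^o+r^o(W^o-\tau B^o)-\theta.
$$

Thus $\tilde\theta$ is asymptotically equivalent to the infeasible debiased estimator that is given $\tau$, $r^o$ and all regressions. No pilot estimator needs a convergence rate, and $b$ need not be bounded away from zero.

## 4. Minimax Rates

This section shows that Theorem 1 cannot be improved by more than logarithmic factors, and then finds the exact factor for strata.

Fix $\mathcal F$ and the design $e_{dz}(\cdot)$. Let $\mathcal P(\lambda,v)$ be the set of all distributions that satisfy C(a) to C(e) and $v(\lambda)\le v$, with any distribution of $X$. Define
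$$
R_N(\lambda,v)\equiv\inf_{\check\theta}\ \sup_{\mathcal P(\lambda,v)}E|\check\theta-\theta|,
$$
where the infimum is over all estimators. Write $\ell(t)\equiv\log(et)$. From now on, $c$ and $K$ are positive constants that depend at most on $\kappa$ and may change from line to line.

### 4.1 Any Convex Effect Class

Points $x_1,\dots,x_k$ are *$\gamma$-shattered* by $\mathcal F$ if there are $t_1,\dots,t_k$ such that, for every $s\in\{-1,1\}^k$, some $f\in\mathcal F$ has $s_j\{f(x_j)-t_j\}\ge\gamma$ for all $j$. The fat-shattering dimension $k(\gamma)$ is the supremum of such $k$ (Kearns and Schapire 1994). In words, it counts the covariate values at which the mediator effect can vary freely by $\pm\gamma$. Define
$$
\rho(n)\equiv\sup_{0<\gamma\le1}\gamma\min\big\{1,\sqrt{k(\gamma)/n}\big\}.
$$

**THEOREM 3.** *Under C(a) to C(e), the following hold.*

*(i) For all $N\ge2$, $1\le\lambda\le\sqrt N$ and $0\le v\le1$,*
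$$
c\Big\{\frac{\rho(N/\lambda^2)}{\ell(N)^2}+v\Big\}\ \le\ R_N(\lambda,v)\ \le\ K\big\{\ell(N)^2\rho(N/\lambda^2)+v\big\}. \tag{4.1}
$$

*(ii) There are an estimator and a confidence interval that use neither $\lambda$ nor $v$, with the following properties under every distribution satisfying C(a) to C(e). The interval contains $\theta$ with probability at least $1-1/N$. Its expected length and the mean absolute error of the estimator are both at most*
$$
K\inf_{1\le\lambda\le\sqrt N}\big\{\ell(N)^2\rho(N/\lambda^2)+v(\lambda)\big\}.
$$

*(iii) For fixed $\lambda\ge1$, $R_N(\lambda,0)\to0$ if and only if $k(\gamma)<\infty$ for all $\gamma>0$. If $k(\gamma)=\infty$, then $R_N(\lambda,0)\ge\gamma/1280$ for every $N$, even when only distributions with $b\ge1/32$ are allowed.*

So IV weakness acts by reducing the sample size from $N$ to $N/\lambda^2$, and effect heterogeneity acts through $\rho$.

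**Remark 3.** For a Hölder ball of smoothness $s$ on $[0,1]^p$, $k(\gamma)$ is of order $\gamma^{-p/s}$. With $v=0$, the minimax error is then $(N/\lambda^2)^{-\min(1/2,\,s/p)}$ up to logarithms. If instead the Rademacher complexity of $\mathcal F$ is $O(N^{-1/2})$ uniformly over the covariate values, as for nondecreasing functions of one covariate, no logarithm is lost. Theorem 1 with $h=0$ and (A.4) in the appendix give the exact order $\lambda/\sqrt N+v$.

**Remark 4.** If $a$ and $b$ were known and $v=0$, the average of $(a_i/b_i)W_i$, with $0/0=0$, would have error at most $\kappa\lambda/\sqrt N$ for every $\mathcal F$. The cost of heterogeneity in (4.1) is therefore due entirely to the unknown first stages. The lower bound also holds when $D$ and $Z$ are independent coin flips, so that all assignment scores are constant. No dimension reduction based on these scores can avoid it.

### 4.2 Many Strata

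In their class-size study, Kim and Lee (2025) had to drop the dummies for 80 schools because of singular matrices. Suppose C(d) is credible only within strata such as schools, and the effect may differ freely across them.

**THEOREM 4.** *Assume C(a) to C(e), with $X\in\{1,\dots,k\}$, arbitrary stratum probabilities and $\mathcal F=[-1,1]^k$. For all $\lambda\ge1$ and $N\ge k\,\ell(k)^5$,*
$$
c\min\Big\{1,\ \lambda\sqrt{\frac{k}{N\ell(k)^3}}\Big\}\ \le\ R_N(\lambda,0)\ \le\ K\min\Big\{1,\ \lambda\sqrt{\frac{k}{N\ell(k)^3}}\Big\}.
$$

To interpret this, let $\mu\equiv N/(k\lambda^2)$. With equal strata and $b=1/\lambda$, $\mu$ is the order of the first-stage concentration parameter of one stratum. In the range $N\ge k\,\ell(k)^5$, *uniform consistency is possible if and only if $\mu\,\ell(k)^3\to\infty$.* Hence $\mu$ may go to zero, so that no single first stage of size $1/\lambda$ is detectable, but only more slowly than $1/\log^3k$. Theorem 4 also shows that some logarithmic factor in the lower bound of (4.1) is unavoidable.

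## 5. Conclusions

For experiments with an endogenous binary mediator, a binary IV and a bounded outcome, we found the minimax error of the indirect effect under the identifying conditions of Kim and Lee (2025). The result covers every convex effect class containing the constants, up to logarithmic factors. It is exact up to constants for $k$ strata when $N\ge k\,\ell(k)^5$.

Their concern about one IV generating many IV's thus reflects a limit shared by all estimators, and the instrument score does not remove it. On the other hand, reaching the limit up to logarithms needs no first-stage model and no estimated denominator.

Our results have limitations. The lower bounds take the worst case over the distribution of $X$, and a logarithmic gap remains in (4.1). The constants in (3.4) are conservative. The general rule (3.1) can be costly to compute, unlike the rule in Remark 1, and we have not studied numerical performance. Finally, C(d) is maintained throughout.

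# APPENDIX

**Proof of Theorem 1**

Let $u_i\equiv a_i-r_ib_i$. Given all covariates and the first $i-1$ observations, $q_i$ and $r_i$ are fixed, and $\varepsilon_i$ has mean $u_i$ by (2.2). If $q_i\le0$, then $q_iu_i=q_ia_i\le0$. If $q_i>0$, then $q_iu_i\le\max(a_i-\lambda b_i,0)$. Since $|\varepsilon_i|\le2\kappa\lambda$, Lemma 1 gives the bound on $E\|\varepsilon\|$.

Choose $g\in\mathcal G$, as a function of the covariates, with $\max_i|\tau_i-g_i|\le h$. From $r_i\tau_ib_i=\tau_ia_i-\tau_iu_i$,
$$
\hat\theta-\theta=\Lambda_1+\Lambda_2-\frac1N\sum_ig_i\varepsilon_i-\frac1N\sum_i(\tau_i-g_i)u_i, \tag{A.1}
$$
$$
\Lambda_1\equiv\frac1N\sum_i\tau_ia_i-\theta,\qquad\Lambda_2\equiv\frac1N\sum_i\{r_i(W_i-\tau_ib_i)+g_i(\varepsilon_i-u_i)\}.
$$
Let $\Lambda_3\equiv N^{-1}\sum_i(\varepsilon_i-u_i)$. As $0\le a_i\le1$ and $r_ib_i\ge0$, we have $|u_i|\le a_i+r_ib_i\le2-u_i$. Because $(1,\dots,1)\in\mathcal G$, the last term of (A.1) is at most $h(2+\|\varepsilon\|+|\Lambda_3|)$ in absolute value. Hence
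$$
|\hat\theta-\theta|\le2\|\varepsilon\|+2h+|\Lambda_1|+|\Lambda_2|+|\Lambda_3|.
$$

The terms $\Lambda_1,\Lambda_2,\Lambda_3$ are averages of martingale differences, obtained by centering variables bounded by $1$, $3\kappa\lambda$ and $2\kappa\lambda$, respectively. These three bounds sum to at most $6\kappa\lambda$. The second moments give (3.3). The Hoeffding–Azuma inequality, applied to each term at level $\delta/3$, gives (ii). ∎

**Proof of Theorem 2**

By (2.2) and Hoeffding's inequality, $\tau$ satisfies the constraints defining $\mathcal C$ with probability at least $1-2N_0\exp\{-\sqrt{N_0}/(8\kappa^2)\}\to1$.

Next we show that $\mathcal C$ shrinks to $\tau$. Being bounded and Donsker, $\mathcal F$ has a compact closure in $L_2$. Fix $\delta>0$. For $J=1,2,\dots$, consider the members $f$ of the closure such that
$$
E(f-\tau)^2\ge\delta\quad\text{and}\quad|E\{\phi_j\,b\,(\tau-f)\}|\le1/J\ \text{ for all }j\le J.
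$$
These sets are compact and decreasing. A point in all of them would satisfy $b(\tau-f)=0$ almost surely, which contradicts $b>0$. So one of the sets is empty. For each fixed $j$, the pilot averages converge in probability to $E\{\phi_jb(\tau-f)\}$ uniformly in $f\in\mathcal F$, because multiplication by a bounded variable preserves the Donsker property of a bounded class. Hence $\sup_{f\in\mathcal C}E(f-\tau)^2\to^p0$.

Expectations below are conditional on the pilot sample. The symmetrized empirical process of a Donsker class is asymptotically equicontinuous in mean (van der Vaart and Wellner 1996, Lemma 2.3.11). Therefore $\sqrt NE\operatorname{Rad}(\mathcal G)\to^p0$. Also $E(\hat r-r^o)^2\to^p0$, by the consistency of the regressions, $b>0$ and the truncation.

Let $J_i\equiv1[|q_i|>N^{-1/2}]$. Given the covariates and the earlier observations, $q_i\varepsilon_i$ has mean $q_ib_i\{r^o(X_i)-r_i\}$. Since $0\le r^o\le\lambda$, this is at most $-N^{-1/2}b_i$ if $J_i=1$. It is at most $N^{-1/2}|r^o(X_i)-\hat r(X_i)|$ if $J_i=0$. Lemma 1 then gives
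$$
\sqrt NE\|\varepsilon\|+\frac1N\sum_iE(b_iJ_i)\ \le\ H\sqrt NE\operatorname{Rad}(\mathcal G)+E|r^o-\hat r|\ \to^p\ 0. \tag{A.2}
$$
For each $\delta>0$, $J_i\le1[b_i\le\delta]+b_iJ_i/\delta$. So (A.2) and $b>0$ imply $N^{-1}\sum_iEJ_i\to^p0$, and thus $N^{-1}\sum_iE\{r_i-r^o(X_i)\}^2\to^p0$.

Finally,
$$
\tilde\theta=\frac1N\sum_i\{\tau_iA_i^*+r_i(W_i^*-\tau_iB_i^*)\}+\frac1N\sum_i(\hat\tau_i-\tau_i)\varepsilon_i.
$$
When $\tau\in\mathcal C$, the second average is at most $2\|\varepsilon\|=o_p(N^{-1/2})$ in absolute value. In the first average, the $i$th summand minus $\psi_i+\theta$ is a martingale difference by (2.2). The average second moment of these differences goes to zero in probability, by the convergence of $r_i$ and of the regressions. This gives the expansion, and the central limit theorem applies to the bounded $\psi$. ∎

**A Lower Bound**

We show that, for all $\lambda\ge1$, $0<\gamma\le1$ and integers $1\le k\le k(\gamma)$,
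$$
R_N(\lambda,0)\ge c\,\gamma\min\Big\{1,\ \frac\lambda{\ell(k)^2},\ \lambda\sqrt{\frac k{N\ell(k)^3}}\Big\}, \tag{A.3}
$$
and that, for $0\le v\le1$,
$$
R_N(\lambda,v)\ge c\{\min(1,\lambda/\sqrt N)+v\}. \tag{A.4}
$$

*Step 1: a family of distributions.* At a given $x$, take $a,b\in[0,1/8]$ and $\tau\in[-1,1]$. Draw one of the five groups below. Within each group, let the $Y^{dm}$ be independent binary variables, with $Y^{10}$ and $Y^{11}$ having mean $1/2$. Draw $(D,Z)$ independently according to the design.

| $(M^{00},M^{01},M^{10},M^{11})$ | Probability | Mean of $Y^{00}$ | Mean of $Y^{01}$ |
|---|---|---|---|
| $(1,1,1,1)$ | $1/4$ | $1/2$ | $1/2$ |
| $(0,1,0,1)$ | $b$ | $(1-\tau)/2$ | $(1+\tau)/2$ |
| $(0,0,1,1)$ | $a$ | $(1-\tau)/2$ | $(1+\tau)/2$ |
| $(0,0,0,0)$ | $a$ | $(1+\tau)/2$ | $1/2$ |
| $(0,0,0,0)$ | $3/4-b-2a$ | $1/2$ | $1/2$ |

C(a) to C(d) hold, with $(a(x),b(x),\tau(x))=(a,b,\tau)$. The fourth group cancels the information on $\tau$ in the third. With $y'\equiv2y-1$, the probabilities $P(M=m,Y=y|D=d,Z=z,X=x)$ are:

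| $(d,z)$ | $m=1$ | $m=0$ |
|---|---|---|
| $(0,0)$ | $1/8$ | $3/8-y'\tau b/2$ |
| $(0,1)$ | $1/8+b(1+y'\tau)/2$ | $3/8-b/2$ |
| $(1,z)$ | $1/8+(a+zb)/2$ | $3/8-(a+zb)/2$ |

At $b=0$ these are at least $1/8$ and free of $\tau$. Relative to that distribution, one observation has likelihood $1+b\,\xi_\tau$, where $\xi_\tau$ is free of $b$, has mean zero, and satisfies $|\xi_\tau|\le8$.

*Step 2: proof of (A.4).* Let $X$ be constant and $\tau=\pm1$, so that $\theta=\pm a$. With $b=0$ and $a=\min(v,1/8)$, the two observed distributions coincide, which gives $R_N(\lambda,v)\ge v/8$.

Now take $b=1/(32\sqrt N)$ and $a=\min(1/8,\lambda b)$. Each sample distribution is within total variation distance $\frac12\{(1+64b^2)^N-1\}^{1/2}<0.13$ of the one with $b=0$. The two-point testing bound gives $R_N(\lambda,0)\ge a/3$. This proves (A.4), which implies (A.3) for $k<800$. Let $k\ge800$ from now on.

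*Step 3: exact shattering.* Let $x_1,\dots,x_k$ be $\gamma$-shattered around $t_1,\dots,t_k$. We claim that each $s\in\{-1,1\}^k$ has an $f_s\in\mathcal F$ with $f_s(x_j)=t_j+\gamma s_j$ for all $j$.

Suppose the equalities hold for $j<j_0$ and the shattering inequalities hold for $j\ge j_0$. Take the two functions whose sign patterns differ only at $j_0$. Suitable convex combinations of them equal $t_{j_0}+\gamma$ and $t_{j_0}-\gamma$ at $x_{j_0}$, and they keep all the other equalities and inequalities. Induction on $j_0$ proves the claim.

*Step 4: moment matching.* Fix an integer $L\ge2$ and $0<\bar b\le1/8$. Let $T_L$ be the Chebyshev polynomial of degree $L$. Map its $L+1$ extremal points affinely from $[-1,1]$ to points $y_0,\dots,y_L$ in $[\bar b/L^2,\bar b]$. Let $\omega_l$ be the value at $0$ of the $l$th Lagrange basis polynomial for these nodes. Then $\sum_l\omega_l=1$, and $\sum_l\omega_ly_l^j=0$ for $1\le j\le L$.

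Since $0$ lies outside the interval, the $\omega_l$ alternate in sign, as do the values $\pm1$ of $T_L$ at its extremal points. Interpolating $T_L$ therefore gives
$$
\sum_l|\omega_l|=T_L\Big(\frac{L^2+1}{L^2-1}\Big)=\cosh\{2L\operatorname{artanh}(1/L)\}<5.
$$
Normalizing the $\omega_l$ yields a signed measure $\nu$ on the nodes such that $|\nu|$ is a probability measure, $\int d\nu\ge1/5$, and $\int y^jd\nu=0$ for $1\le j\le L$.

*Step 5: two priors.* Let $X$ be uniform on $x_1,\dots,x_k$, and set $a=\min(1/8,\lambda\bar b/L^2)$ at every point. Draw $b(x_1),\dots,b(x_k)$ independently from $|\nu|$. Under the first prior, $s_j$ is the sign of $\nu$ at $b(x_j)$. Under the second prior, it is the opposite sign. Set $\tau=f_s$. All resulting distributions lie in $\mathcal P(\lambda,0)$.

Condition on the covariates. The observations at different points are then independent under each prior. Consider a point with center $t$ and $m$ observations. The two mixture likelihoods differ by
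$$
\int\Big\{\prod_{i\le m}(1+y\,\xi_{t+\gamma,i})-\prod_{i\le m}(1+y\,\xi_{t-\gamma,i})\Big\}\,d\nu(y).
$$
Expand in powers of $y$. The constant terms cancel, and the powers $1,\dots,L$ integrate to zero. In each product, the coefficient of $y^j$ is a sum of $\binom mj$ orthogonal terms, so its $L_1$ norm is at most $8^j\binom mj^{1/2}$.

Since $m$ is binomial, $E\binom mj\le(N/k)^j/j!$. Summing over the points and using Jensen's inequality, the total variation distance between the two mixtures is at most
$$
k\sum_{j>L}\frac{(8\bar b\sqrt{N/k})^j}{\sqrt{j!}}. \tag{A.5}
$$

With bars on $t$ and $s$ denoting averages over $j$, we have $\theta=a(\bar t+\gamma\bar s)$. By Chebyshev's inequality, $\bar s\ge1/10$ with probability at least $1-100/k\ge7/8$ under the first prior. Likewise $\bar s\le-1/10$ with probability at least $7/8$ under the second.

Suppose (A.5) is at most $1/4$. For any estimator, consider whether it exceeds $a\bar t$. The two probabilities of an error of at least $a\gamma/10$ then sum to at least $1-1/4-2/8=1/2$. Hence
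$$
R_N(\lambda,0)\ge a\gamma/40\quad\text{whenever (A.5) is at most }1/4. \tag{A.6}
$$

Choose $L=\lceil\log_2(4k)\rceil$ and $\bar b=\min\{1/8,\sqrt{kL/N}/27\}$. As $j!\ge(j/e)^j$, the $j$th term of the sum in (A.5) is at most $(8\sqrt e/27)^j\le2^{-j}$. So (A.5) is at most $k2^{-L}\le1/4$, and (A.6) gives (A.3). ∎

**Proof of Theorem 3**

Write $n=N/\lambda^2$ and $\rho=\rho(n)$. As $\mathcal F$ contains the constants, $k(\gamma)\ge1$ for $\gamma\le1$, and so $\rho\ge\lambda/\sqrt N$.

*Lower bound in (i).* Use (A.3) with $k=\min\{k(\gamma),N\}$. Since $n\le N$, this gives
$$
R_N(\lambda,0)\ge c\,\gamma\,\ell(N)^{-2}\min\{1,\sqrt{k(\gamma)/n}\}.
$$
Take the supremum over $\gamma$ and combine with (A.4).

*Upper bound in (i).* We use the covering theorem of Alon et al. (1997), as stated in Anthony and Bartlett (1999, Theorem 12.8). If $d=k(h/4)$ and $1\le d\le N$, then the restriction of $\mathcal F$ to any $N$ points has a cover of radius $h$ in the maximum norm with at most
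$$
2(16N/h^2)^{d\log_2\{8eN/(dh)\}}
$$
elements. For $N^{-1/2}\le h\le1$, the logarithm of this number is at most $Kd\,\ell(N)^2$. Covers can be truncated to $[-1,1]^N$.

If $\rho\ge1/8$, apply Theorem 1 with $h=1$ and $\mathcal G=\{(0,\dots,0),(1,\dots,1)\}$. Otherwise, let $J\ge1$ be the largest integer with $2^{-J}>4\rho$. Then $N^{-1/2}\le2^{-J}\le8\rho$ and $J\le K\ell(N)$. For $1\le j\le J$, the number $\gamma_j\equiv2^{-j}/4$ exceeds $\rho$. By the definition of $\rho$,
$$
k(\gamma_j)<n\le N\quad\text{and}\quad\gamma_j\sqrt{k(\gamma_j)/N}\le\rho/\lambda.
$$

Let $\pi_jf$ be a point nearest to $f$ in a cover of radius $2^{-j}$ on $X_1,\dots,X_N$, and let $\pi_0f=0$. Take $h=2^{-J}$ and $\mathcal G=\{\pi_Jf:f\in\mathcal F\}\cup\{(1,\dots,1)\}$.

The increments $\pi_jf-\pi_{j-1}f$ have entries bounded by $12\gamma_j$, and the logarithm of their number is at most $Kk(\gamma_j)\ell(N)^2$. A set of $m$ vectors with entries bounded by $t$ has Rademacher complexity at most $t\sqrt{2\log(2m)/N}$. Summing over the increments gives
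$$
\operatorname{Rad}(\mathcal G)\le N^{-1/2}+K\ell(N)\sum_{j=1}^J\gamma_j\sqrt{k(\gamma_j)/N}\le K\ell(N)^2\rho/\lambda.
$$
Now (3.3) gives the upper bound.

*Proof of (ii).* Form a grid consisting of $\sqrt N$ and the powers of $2$ in $[1,\sqrt N]$. It has $G\le K\ell(N)$ points. For each grid value, compute (3.4) with the set $\mathcal G$ just constructed and $\delta=1/(NG)$. Intersect all these intervals and $[-1,1]$. By Theorem 1(ii), the intersection contains $\theta$ with probability at least $1-1/N$.

Every $\lambda\in[1,\sqrt N]$ has a grid value $\lambda'\in[\lambda,2\lambda]$. For it, $v(\lambda')\le v(\lambda)$ and $\rho(N/\lambda'^2)\le2\rho(N/\lambda^2)$. The intersection is no longer than the interval for $\lambda'$, so the bound on $E\|\varepsilon\|$ in Theorem 1(i) gives the claimed expected length. Use the midpoint as the estimator, or zero if the intersection is empty. Its mean absolute error is at most the expected length plus $2/N$, and $2/N\le2\rho$.

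*Proof of (iii).* Suppose all $k(\gamma)$ are finite, and fix $h\in(0,1]$. Let $\mathcal G$ be a cover of radius $h$, together with $(1,\dots,1)$. The covering theorem gives $\operatorname{Rad}(\mathcal G)\to0$ uniformly over the covariate values. So (3.3) gives $\limsup_NR_N(\lambda,0)\le2h$, and $h$ is arbitrary.

If $k(\gamma)=\infty$, take $L=2$ and $\bar b=1/8$ in Steps 4 and 5 above. Then $a\ge1/32$ and $b\ge1/32$. For fixed $N$, (A.5) is at most $k\sum_{j\ge3}(N/k)^{j/2}$, which goes to zero as $k\to\infty$. So (A.6) gives the bound $\gamma/1280$. ∎

**Proof of Theorem 4**

The lower bound is (A.3) with $\gamma=1$. The middle term of the minimum can be dropped because $N\ge k\,\ell(k)$. The estimator $0$ has error at most $1$. It remains to construct an estimator with error at most $K\lambda\sqrt{k/\{N\ell(k)^3\}}$.

*Step 1: a polynomial.* For an integer $L\ge1$, define
$$
Q(t)\equiv\frac{(1-t)\{1-T_L(1-t)\}}{L^2t}.
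$$
Since $T_L(1)=1$ and $T_L'(1)=L^2$, this is a polynomial of degree $L$ with $Q(0)=1$. Write $1-Q(t)=t\sum_{j=0}^{L-1}p_jt^j$.

By the Chebyshev recursion, the absolute values of the coefficients of $T_L(1-t)$ sum to at most $5^L$. Hence $\sum_j|p_j|\le2\cdot5^L$. Also, $|1-T_L(1-t)|$ is at most $2$ for $0\le t\le2$, and at most $(5t)^L$ for $t>2$.

*Step 2: one stratum.* Condition on the covariates. Take a stratum $x$ with $N_x\ge3L$ observations and parameters $(a,b,\tau)$. Put $m=\lfloor N_x/(3L)\rfloor$ and $w=4\kappa/\sqrt m$, so that $w^2\le96\kappa^2L/N_x$.

Let $\tilde B$ be the average of $B$ over $Lm$ observations. Set $\hat b=\max(\tilde B,w)$ and $t=b/\hat b\ge0$. From $L+1$ further disjoint batches of size $m$, compute the averages $\bar A,\bar W,\bar B_1,\dots,\bar B_{L-1}$, one from each batch. Define
$$
V_x\equiv\frac{\bar A\,\bar W}{\hat b}\sum_{j=0}^{L-1}p_j\prod_{l=1}^j\frac{\bar B_l}{\hat b}.
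$$
Independence of the batches gives $E(V_x|\hat b)=\tau a\{1-Q(t)\}$. As $a\le\lambda b$,
$$
|E(V_x|\hat b)-\tau a|\le\lambda\,|\hat b-b|\cdot|1-T_L(1-t)|/L^2. \tag{A.7}
$$

We have $|\hat b-b|\le w+|\tilde B-b|$, so $E(\hat b-b)^2\le4w^2$. Let $y=b/w\ge t$. The event $t>2$ requires $y>2$ and $\tilde B<b/2$, so Hoeffding's inequality bounds its probability by $e^{-2Ly^2}$. On this event, $|\hat b-b|\le wy$, and the square of the right side of (A.7) is at most $\lambda^2w^2(25y^4)^L/L^4$. Since $25y^4e^{-2y^2}<1$ for $y>2$, the cases $t\le2$ and $t>2$ together give
$$
E\{E(V_x|\hat b)-\tau a\}^2\le17\lambda^2w^2/L^4,\qquad E(1+t^2)^L\le5^L+1. \tag{A.8}
$$

Given $\hat b$, $V_x/(\lambda\hat b)$ is a linear combination, with coefficients $p_j$, of products of at most $L+1$ independent factors. The factors are $\bar A/(\lambda\hat b)$, $\bar W/\hat b$ and $\bar B_l/\hat b$. Each has mean at most $t$ in absolute value and variance at most $(w/\hat b)^2\le1$. So each product has variance at most $(L+1)(w/\hat b)^2(1+t^2)^L$, and
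$$
\operatorname{Var}(V_x|\hat b)\le4\cdot25^L(L+1)\lambda^2w^2(1+t^2)^L.
$$
Together with (A.8), this shows that, for an absolute constant $K_0>1$,
$$
|EV_x-\tau a|\le\frac{K\lambda}{\sqrt{N_xL^3}},\qquad\operatorname{Var}(V_x)\le\frac{K\,K_0^{2L}\lambda^2}{N_x}.
$$

*Step 3: all strata.* Set $V_x=0$ when $N_x<3L$, and estimate $\theta$ with $\sum_x(N_x/N)V_x$. Given the covariates, the $V_x$ are independent. Also $\sum_x\sqrt{N_x}\le\sqrt{kN}$. The mean absolute error is therefore at most
$$
\frac1{\sqrt N}+\frac{3Lk}N+K\lambda\sqrt{\frac k{NL^3}}+\frac{K\,K_0^L\lambda}{\sqrt N}.
$$
The four terms come from sampling $X$, the omitted strata, the bias and the variance.

Take $L=\max\{1,\lfloor\log k/(4\log K_0)\rfloor\}$. Then $L$ is of order $\ell(k)$, and $K_0^L\le K_0k^{1/4}\le K\sqrt{k/\ell(k)^3}$. The condition $N\ge k\,\ell(k)^5$ gives $Lk/N\le K\sqrt{k/\{N\ell(k)^3\}}$. So all four terms are at most $K\lambda\sqrt{k/\{N\ell(k)^3\}}$. ∎
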